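\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dmaj}{\mathcal{D}_{\mathrm{maj}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
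\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ginit}{\mathcal{G}_{\mathrm{init}}}
\newcommand{\Gesc}{\mathcal{G}_{\mathrm{esc}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Data Augmentation as Symmetry Breaking:\\ An Exponential Speedup from Cropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does data augmentation achieve anything that a larger data set would not? Does it have to express an invariance of the task? \citet{shen22} proposed that its real effect is to change which features are easy for gradient descent, and proved this in a model where samples are scarce. We show that the effect survives with unlimited data, and that it can be exponentially large. Our main theorem holds for every distribution with bounded patches. It says that a two layer fully connected network, trained on random crops by noisy gradient descent with weight decay, turns itself in polynomial time into a locally connected network with near optimal local predictors. As a consequence it reaches the Bayes error, on uncropped inputs, for every discrete multi-view distribution. We also give a task in dimension $3P$ that is learned in time $\poly(P)$ with crops. Without them, noisy gradient descent needs $P^{\Omega(P)}$ steps on any fully connected network, even with infinitely many samples.
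\end{abstract}

\section{Introduction}

There are two standard explanations for the success of data augmentation. One is that it supplies extra samples. The other is that it teaches the model a symmetry of the task. \citet{shen22} argued for a third, which they called \emph{feature manipulation}: an augmentation makes some features easier for gradient descent to find, and others harder. In their model a rare feature loses a race against the memorization of noise, and augmentation reverses the outcome. This illustrates the third explanation, but it does not separate it from the first two. Their augmentation is a symmetry of the labeling rule, and their own estimate of the cutoff indicates that polynomially many more samples would also reverse the race.

To tell the explanations apart we should look where the first two predict no benefit at all. So let the data set be infinite, and let the transformation be far from a symmetry. Can augmentation still help, and by how much?

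Imagine a photograph of a large meadow, and the task of deciding whether most of the cows in it face left. The orientation of one cow is a complicated function of a few pixels. A fully connected network does not know which pixels belong together. Each neuron mixes the whole meadow, and the gradient due to any one cow is washed out by the rest of the picture. More photographs do not help, because it is the \emph{expected} gradient that is tiny. Now blank out everything except one random patch, and keep the label. The cropped picture says very little about the majority. But the little that it says is no longer washed out.

Cropping creates a new problem, however. The network is trained on single patches and tested on whole meadows. A neuron that has learned to respond to two different patches is harmless in training, since it never sees both at once. At test time the two responses pass through the same non-linearity, and the result may be meaningless. The training loss does not penalize this. Our main finding is that gradient descent avoids it anyway.

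\paragraph{Contributions} We study a two layer fully connected network with a smoothed ReLU activation. It starts from Gaussian weights and is trained on the logistic loss, with a constant step size, weight decay, and a small Gaussian perturbation of the gradient. Inputs consist of $P$ patches.
\begin{enumerate}
\item With crops, on \emph{any} distribution, the network becomes locally connected in polynomial time: each neuron can be cut down to one patch with almost no change in the output on any input. Its local predictors compete with the best ones of bounded complexity (Theorem~\ref{thm:with}). We assume no orthogonal features and no high dimensional noise.
\item Suppose the patches take polynomially many well separated values. If they are independent given the label, the network reaches the Bayes error. If the logits of the crops are summed in training, then on any such distribution, independent or not, it competes with every bounded sum of functions of single patches (Corollary~\ref{cor:main}).
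\item There is a task that this network learns in time $\poly(P)$ with crops, and on which noisy gradient descent without crops stays at chance for $P^{\Omega(P)}$ steps. The lower bound allows any depth, infinite data, Mixup, and augmentation by any symmetry of the task. It remains superpolynomial for convolutional and group averaged networks built on large non-overlapping regions (Theorem~\ref{thm:without}). The linearized network fails with or without crops (Proposition~\ref{prop:linear}).
\end{enumerate}
To our knowledge this is the first superpolynomial computational advantage proved for a data augmentation. The crops impose no symmetry on the model. They \emph{break} a symmetry of the algorithm, namely its indifference to rotations of the input.

The results have the following limitations.
\begin{itemize}
\item Augmentation: a crop keeps one patch of a fixed grid. We do not treat overlapping crops, or training on a mixture of crops and whole images.
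\item Architecture: as in \citet{shen22}, the second layer is fixed and the activation is flat at the origin. The proof uses its cubic onset in an essential way.
\item Rates: the polynomials are very large, and the sample size exceeds the number of parameters. The results concern polynomial against exponential time, and we report no experiments.
\item Lower bound: it concerns gradients of limited precision. It does not apply to a network whose filters are already the size of one patch.
\end{itemize}

\paragraph{Related Work} The approach of \citet{shen22}, which builds on \citet{allenzhu20}, has been carried over to Mixup \citep{zou23,chidambaram23}, to Cutout and CutMix \citep{oh24}, and to a common framework for several augmentations \citep{li25}. These works use orthogonal feature vectors, and they do not show that the task is intractable without augmentation. For augmentation by a symmetry group, the known gains are statistical \citep{chen20,mei21}. In a feature learning regime, \citet{waber26} recently proved that a cyclic group of order $r$ saves a factor $r$ in samples. Such an augmentation leaves the population loss unchanged, so it cannot help when data is unlimited. Large computational gains are known for curricula and shifted training distributions \citep{abbe23,medvedev26}, but these use labeled examples from a more helpful distribution. A crop needs no new label.

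The cost of rotation equivariance was identified by \citet{ng04}. \citet{malach21} proved that local architectures have a computational advantage over fully connected ones. We show that an augmentation can deliver such an advantage, in line with the empirical importance of augmentation for fully connected networks \citep{bachmann23}. Our lower bound follows the method of \citet{abbe20} and \citet{abbe22}, and for fully connected networks without augmentation it is essentially an instance of the latter. The main novelty is the upper bound. Local receptive fields have been observed to emerge in fully connected networks trained on non-Gaussian data \citep{ingrosso22}, and \citet{lufkin24} analyze the early dynamics of one neuron in that setting.

Our proof borrows several tools. The first phase is a lazy training argument \citep{chizat19}, with a comparator in the style of \citet{ji20}. The escape from saddles uses the coupling of \citet{jin17}. That weight decay can carry a network out of the kernel regime was shown asymptotically by \citet{lyu24}, and \citet{tsikouras25} use second order stationarity to find low rank structure in weights. Our gap lemma is a neural analogue of the bounds of \citet{chen10} for $\ell_p$ penalties. Finally, \citet{hinton12} pointed out that naive Bayes is an extreme form of dropout. For a linear model this is immediate. For a non-linear network it is what has to be proved.

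\paragraph{Notation} We write $[P]=\{1,\dots,P\}$ and $a_+=\max(a,0)$. Norms are Euclidean for vectors and operator norms for matrices. The test error of $F$ is $\err(F)=\Pr[\sign F(\x)\ne y]$, with $\sign(0)=1$. It is always measured on uncropped inputs.

\section{A mathematical model for learning from crops}\label{sec:model}

An input is a list of patches $\x=(\x_1,\dots,\x_P)\in\R^{d\times P}$ with $\|\x_p\|\le1$, and its label is $y\in\{-1,1\}$. The main theorem assumes nothing else about the law $\D$ of $(\x,y)$. In the examples each patch has a constant coordinate,
\begin{equation}\label{eq:lift}
\x_p=(\z_p,1)/\sqrt2,\qquad \|\z_p\|\le 1,
\end{equation}
which one can think of as the mean brightness of the image.

\begin{definition}
$\D$ is \emph{$(K,\Delta)$-discrete}, where $0<\Delta\le1$, if \eqref{eq:lift} holds and each $\z_p$ ranges over at most $K$ points at mutual distances at least $\Delta$. It is \emph{multi-view} if $y$ is uniform and the patches are independent given $y$ \citep{blum98}.
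\end{definition}

The next distribution is our version of the meadow.

\begin{definition}\label{def:maj}
Let $P\ge3$ be odd, $d=3$ and $\omega=2P^3$. A sample from $\Dmaj$ is generated as follows.
\begin{enumerate}
\item[(a)] Draw $(\z_1,\dots,\z_P)$ uniformly from the unit sphere of $(\R^2)^P$, and form $\x$ by \eqref{eq:lift}.
\item[(b)] Let $\vartheta_p$ be the polar angle of $\z_p$. Patch $p$ casts the vote $b_p=\sign\cos(\omega\vartheta_p)$.
\item[(c)] The label is the majority vote $y=\sign\sum_pb_p$.
\end{enumerate}
\end{definition}

\paragraph{Data augmentation} The crop $\T_p$ keeps patch $p$ in place and sets all other coordinates to zero:
\[
\T_p(\x)=(0,\dots,0,\x_p,0,\dots,0).
\]
The label is kept. Cropping is not an invariance of any useful classifier. If $F\circ\T_p=F$ for all $p$, then $F(\x)=F(\T_2\T_1\x)=F(0)$. On $\Dmaj$, a crop predicts its label with accuracy only $\frac12+O(P^{-1/2})$.

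\subsection{Learning algorithm}
The network is fully connected, with an even number $C$ of neurons and fixed output signs $s_c=(-1)^c$:
\begin{equation}\label{eq:model}
F(\w,\x)=\sum_{c\in[C]}s_c\,\psi\Big(\sum_{p\in[P]}\w_{c,p}\cdot\x_p\Big),\qquad
\psi(a)=\frac{a_+^3-2(a-1)_+^3+(a-2)_+^3}{6}.
\end{equation}
The activation is the cubic spline smoothing of $\mathrm{ReLU}(a-1)$. It equals $a_+^3/6$ for $a\le1$ and $a-1$ for $a\ge2$. We call the block $\w_{c,p}\in\R^d$ a \emph{unit}, so there are $N=CP$ units. On crops the network computes the local predictors
\[
f^{\w}_p(\x_p):=F(\w,\T_p\x)=\sum_cs_c\,\psi(\w_{c,p}\cdot\x_p).
\]

Let $\ell(a)=\log(1+e^{-a})$, and let $\mu$ be a distribution over subsets $S\subseteq[P]$. The risk of a tuple $f=(f_1,\dots,f_P)$ is
\[
R(f)=\E_{(\x,y)\sim\D}\;\E_{S\sim\mu}\;\ell\Big(y\sum_{p\in S}f_p(\x_p)\Big).
\]
We write $\widehat R$ for the same quantity with $\D$ replaced by the empirical law of $n$ i.i.d.\ samples. We allow $n=\infty$, meaning $\widehat R=R$. Two choices of $\mu$ matter.
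\begin{itemize}
\item \emph{Single crops:} $S$ is a uniform singleton. This is ordinary data augmentation, since $\widehat R(f^\w)$ is the average loss of $F$ on the $nP$ cropped samples. The exponential separation uses only this case.
\item \emph{Pooled crops:} $S=[P]$. The logits of all crops of an image are added before the loss is applied, as in feature averaging \citep{lyle20}.
\end{itemize}
The entries of $\w(0)$ are i.i.d.\ $\cN(0,\sigma_0^2)$. With independent standard Gaussian vectors $\vxi(t)$, we run
\begin{equation}\label{eq:gd}
\w(t+1)=\w(t)-\eta\big(\nabla L(\w(t))+\tau\vxi(t)\big),\qquad L(\w)=\widehat R(f^\w)+\frac\lambda2\|\w\|^2 .
\end{equation}
We compare the learned predictors with the class
\[
\cF_B=\Big\{\bu\mapsto\E_{\g\sim\cN(0,I_d)}\big[h(\g)\,(\g\cdot\bu)_+^3\big]\;:\;|h|\le B\Big\}.
\]
For polynomial $B$ it contains every bounded function of a discrete patch, and it approximates the votes of Definition~\ref{def:maj} (Lemma~\ref{lem:approx}).

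\subsection{Clarification on what the loss determines}
The networks $\psi(\bu\cdot\x_1)+\psi(\bv\cdot\x_2)$ and $\psi(\bu\cdot\x_1+\bv\cdot\x_2)$ agree on every crop and have the same norm, but they differ on whole inputs. More generally, $L$ is unchanged if we permute the units of each patch \emph{separately} among the neurons of equal sign. So even a global minimizer of $L$ need not be locally connected. Generalization to whole inputs has to come from the dynamics.

\subsection{Linear models}
A model with fixed features cannot profit from crops in this way, because its features on whole inputs never change.

\begin{prop}\label{prop:linear}
Let $V$ be a random space of dimension at most $m$ of square integrable functions of $\x$. Suppose that its law is invariant under rotations of $(\z_1,\dots,\z_P)$. Then on $\Dmaj$,
\[
\E_V\min_{F\in V}\E_{\x}\,(F(\x)-y)^2\ge1-mP^{-(P-1)}.
\]
\end{prop}
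This applies to the linearization of \eqref{eq:model} at $\w(0)$, with $m=Nd+1$, whatever data it is trained on.

\section{Overview of the dynamics}
This section is informal. We track only the dependence on the width $C$.

\subsection{First the crops are fitted...}
If $1\ll C\sigma_0^3\ll\sqrt C$, the initial output is small, and a slight rescaling of each unit can produce any function in $\cF_B$. Training is then nearly convex, and it reaches a near optimal loss on the crops. The penalty $\lambda\|\w\|^2\approx\lambda C\sigma_0^2$ can be made negligible at the same time, provided $\lambda\ll C^{-1/3}$.

From then on $L$ cannot increase, except through the tiny perturbation. So the crops stay fitted however far the weights move, and we do not have to track them. At this stage every neuron still responds to every patch.

\subsection{... then most units die ...}
A unit of norm $r$ contributes an output of order $r^3$ and pays a penalty $\lambda r^2/2$. The penalty is concave in the output. At a critical point, the second derivative of $L$ along the ray through a small nonzero unit is $-\lambda+O(r^4)$. Perturbed gradient descent finds a point with almost no negative curvature, and there every unit is either essentially zero or has norm at least $\lambda^{1/4}$. Units near zero stay there, because the decay is linear in $r$ and the data gradient is quadratic. Since $L\le1$, the norms $r_{c,p}=\|\w_{c,p}\|$ satisfy
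\[
\sum r_{c,p}^2\lesssim\lambda^{-1},\qquad\text{and hence}\qquad\sum r_{c,p}\lesssim\lambda^{-5/4}.
\]

\subsection{... and the survivors miss each other}
On a whole input, the interference between patches is controlled by $\sum_c\sum_{p\neq p'}r_{c,p}^2\,r_{c,p'}$. The loss does not see this sum. But for that very reason, the units of different patches are matched to neurons uniformly at random. The expected interference is therefore at most of order
\[
\frac1C\Big(\sum r_{c,p}^2\Big)\Big(\sum r_{c,p}\Big)\lesssim\frac{\lambda^{-9/4}}{C},
\]
which vanishes if $\lambda\gg C^{-4/9}$. The three steps are compatible because the range $C^{-4/9}\ll\lambda\ll C^{-1/3}$ is not empty.

\section{Main Results}

We begin with training without crops, for a much larger family of networks. Let $Q\ge3$ divide $P$, and group the patches into regions $\x^{[1]},\dots,\x^{[P/Q]}$ of $Q$ consecutive patches each. A \emph{$Q$-wide network} has the form
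\[
F(\vth,\x)=\Phi\big(\vth',W\x^{[1]},\dots,W\x^{[P/Q]}\big),\qquad\vth=(W,\vth').
\]
Here $\Phi$ is any differentiable function, and $W(0)$ has i.i.d.\ centered Gaussian entries independent of $\vth'(0)$. The case $Q=P$ is that of fully connected networks of any depth. Smaller $Q$ gives patchwise convolutional networks like that of \citet{shen22}, with our regions in the role of their patches. It also gives fully connected networks averaged over any group of permutations of the regions: take for $W$ the column blocks of the first layer, stacked vertically.

A rotation $U\in SO(2Q)$ acts on $\x$ by rotating the $\z$-coordinates of every region. We allow any random augmentation $\cA$ of the input such that $\cA(U\x)$ and $U\cA(\x)$ have the same law. Examples are the identity, isotropic noise, permuting or erasing whole regions, and Mixup.\footnote{In expectation, the Mixup loss is the loss of the label $y$ at $\gamma\x+(1-\gamma)\x'$, where $\x'$ is an independent input and $\gamma$ has a reweighted law.} Let $\mathbf G(\vth,\x,y)$ be the gradient $\nabla_{\vth}\,\ell(yF(\vth,\x))$ projected onto the ball of radius $\Gamma$. Training uses infinitely many samples:
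\begin{equation}\label{eq:popgd}
\vth(t+1)=\vth(t)-\eta\big(\E\,\mathbf G(\vth(t),\cA(\x),y)+\lambda\vth(t)+\tau\vxi(t)\big).
\end{equation}
An augmentation that preserves the law of $(\x,y)$ gives the same update as the identity, so it is covered as well.

\begin{thm}[Training without crops]\label{thm:without}
Train any $Q$-wide network on $\Dmaj$ by \eqref{eq:popgd}. For all $\eta,\tau,\Gamma>0$, all $\lambda\ge0$ and all $t$,
\[
\E\,\err\big(F(\vth(t),\cdot)\big)\ge\frac12-\frac12\Big(1+\frac{\Gamma\sqrt t}{\tau}\Big)P^{-(Q-1)/2}.
\]
\end{thm}

For training with crops we use the following hyperparameters. They depend on a complexity bound $B\ge1$ and an accuracy $\varepsilon\in(0,1)$, but not otherwise on $\D$.

\begin{assumption}\label{ass:main}
For a large enough absolute constant $c_0$, and with $N=CP$:
\begin{enumerate}
\item The width is $C\ge(c_0PdB/\varepsilon)^{100}$, and the sample size is $N^4\le n\le\infty$.
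\item The initialization scale is $\sigma_0=C^{-0.31}$, and the weight decay is $\lambda=C^{-0.41}$.
\item The step size is $\eta=1/N$, and the perturbation satisfies $\exp(-C^{0.01})\le\tau\le N^{-12}$.
\end{enumerate}
\end{assumption}

Let $\w^{\mathrm{loc}}$ be obtained from $\w$ by keeping, in each neuron, one unit of largest norm and setting the others to zero.

\begin{thm}[Training with crops]\label{thm:with}
Let $\D$ and $\mu$ be arbitrary, and train \eqref{eq:model} by \eqref{eq:gd} under Assumption~\ref{ass:main}. For every $t$ with $N^{12}\le t\le1/\tau$, the weights $\w=\w(t)$ satisfy the following with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] The network is locally connected. For all $\x$ with $\max_p\|\x_p\|\le1$,
\[
\big|F(\w,\x)-F(\w^{\mathrm{loc}},\x)\big|\le\varepsilon\qquad\text{and}\qquad\Big|F(\w,\x)-\sum_{p}f^\w_p(\x_p)\Big|\le\varepsilon .
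\]
\item[(ii)] Its local predictors are near optimal: $\displaystyle R(f^\w)\le\inf_{f_1,\dots,f_P\in\cF_B}R(f)+\varepsilon$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Take $\sigma_0,\lambda,\eta,n$ as in Assumption~\ref{ass:main}, and $t=1/\tau=N^{12}$. Each statement below holds for $F=F(\w(t),\cdot)$ with probability at least $1-\varepsilon$, once $C$ exceeds a fixed polynomial in $P,d,1/\varepsilon$ and, where they appear, $K,1/\Delta,V$.
\begin{enumerate}
\item[(a)] On $\Dmaj$, single crops give $\err(F)\le\varepsilon$.
\item[(b)] On every $(K,\Delta)$-discrete multi-view distribution, single crops give a test error within $\varepsilon$ of the Bayes error.
\item[(c)] On every $(K,\Delta)$-discrete distribution, pooled crops give
\[
\E\,\ell(yF(\x))\le\min_{|f_1|,\dots,|f_P|\le V}\E\,\ell\Big(y\sum_pf_p(\x_p)\Big)+\varepsilon,
\]
where the minimum is over all functions bounded by $V$.
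\end{enumerate}
\end{cor}

The separation follows by comparing Corollary~\ref{cor:main}(a) with Theorem~\ref{thm:without}. Fix $\varepsilon$, take $n=\infty$, and use the same network and hyperparameters in both. The gradient of \eqref{eq:model} has norm at most $\sqrt N$, so clipping at $\Gamma=\sqrt N$ does nothing. \emph{With crops the test error is at most $\varepsilon$ after $\poly(P)$ steps. Without them it is at least $\frac12-P^{-\Omega(P)}$ in expectation at every step up to $P^{P/2}$.}

\begin{rem}
Patches of $k=O(\log P)$ bits have $K=2^k$ and $1/\Delta\le\sqrt k$, so (b) and (c) hold in time polynomial in $P$ and $1/\varepsilon$ (and $V$). Part (b) then includes the parity of one patch of uniform bits. This is the kind of target that \citet{malach21} used to separate convolutional from fully connected networks. The benchmark in (c) includes every network, of any depth, that scores the patches separately and adds the scores. Models of this type, with overlapping patches, are known to be accurate on natural images \citep{brendel19}.
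\end{rem}

\begin{rem}
Theorem~\ref{thm:with} needs no carefully chosen stopping time. When $\tau$ is at the low end of its range, the admissible times run from a polynomial in $C$ up to $\exp(C^{0.01})$.
\end{rem}

\begin{rem}
One may replace the full gradient by a minibatch of $m$ random pairs (sample, $S$). By the chain rule and convexity, the relative entropy between the laws of the two trajectories up to time $t$ is at most $tN/(2m\tau^2)$. By Pinsker's inequality, $m\ge tN/(\tau\varepsilon)^2$ adds at most $\varepsilon$ to the failure probability.
\end{rem}

\begin{thebibliography}{99}
\small
\bibitem[Abbe and Boix-Adser\`a(2022)]{abbe22} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.
\bibitem[Abbe and Sandon(2020)]{abbe20} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
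\bibitem[Abbe et~al.(2023)]{abbe23} E.~Abbe, E.~Cornacchia, and A.~Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. \emph{NeurIPS}, 2023.
\bibitem[Allen-Zhu and Li(2020)]{allenzhu20} Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
\bibitem[Bach(2017)]{bach17} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bachmann et~al.(2023)]{bachmann23} G.~Bachmann, S.~Anagnostidis, and T.~Hofmann. Scaling MLPs: a tale of inductive bias. \emph{NeurIPS}, 2023.
\bibitem[Blum and Mitchell(1998)]{blum98} A.~Blum and T.~Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem[Brendel and Bethge(2019)]{brendel19} W.~Brendel and M.~Bethge. Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. \emph{ICLR}, 2019.
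\bibitem[Chen et~al.(2020)]{chen20} S.~Chen, E.~Dobriban, and J.~H. Lee. A group-theoretic framework for data augmentation. \emph{JMLR}, 21, 2020.
\bibitem[Chen et~al.(2010)]{chen10} X.~Chen, F.~Xu, and Y.~Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32, 2010.
\bibitem[Chidambaram et~al.(2023)]{chidambaram23} M.~Chidambaram, X.~Wang, C.~Wu, and R.~Ge. Provably learning diverse features in multi-view data with midpoint Mixup. \emph{ICML}, 2023.
\bibitem[Chizat et~al.(2019)]{chizat19} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Fulton and Harris(1991)]{fulton91} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem[Hinton et~al.(2012)]{hinton12} G.~Hinton, N.~Srivastava, A.~Krizhevsky, I.~Sutskever, and R.~Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.
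\bibitem[Ingrosso and Goldt(2022)]{ingrosso22} A.~Ingrosso and S.~Goldt. Data-driven emergence of convolutional structure in neural networks. \emph{PNAS}, 119, 2022.
\bibitem[Ji and Telgarsky(2020)]{ji20} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Jin et~al.(2017)]{jin17} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, and M.~Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem[Li et~al.(2025)]{li25} J.~Li, J.~Pan, K.-C. Toh, and P.~Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
\bibitem[Lufkin et~al.(2024)]{lufkin24} L.~Lufkin, A.~Saxe, and E.~Grant. Nonlinear dynamics of localization in neural receptive fields. \emph{NeurIPS}, 2024.
\bibitem[Lyle et~al.(2020)]{lyle20} C.~Lyle, M.~van~der Wilk, M.~Kwiatkowska, Y.~Gal, and B.~Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.
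\bibitem[Lyu et~al.(2024)]{lyu24} K.~Lyu, J.~Jin, Z.~Li, S.~Du, J.~Lee, and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem[Malach and Shalev-Shwartz(2021)]{malach21} E.~Malach and S.~Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. \emph{ICLR}, 2021.
\bibitem[Medvedev et~al.(2026)]{medvedev26} M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, and N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
\bibitem[Mei et~al.(2021)]{mei21} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem[Ng(2004)]{ng04} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem[Oh and Yun(2024)]{oh24} J.~Oh and C.~Yun. Provable benefit of Cutout and CutMix for feature learning. \emph{NeurIPS}, 2024.
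\bibitem[Shen et~al.(2022)]{shen22} R.~Shen, S.~Bubeck, and S.~Gunasekar. Data augmentation as feature manipulation. \emph{ICML}, 2022.
\bibitem[Tsikouras et~al.(2025)]{tsikouras25} N.~Tsikouras, Y.~Pantis, I.~Mitliagkas, and C.~Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. Preprint, 2025.
\bibitem[Waber et~al.(2026)]{waber26} J.~Waber, V.~Piccolo, Y.~Dandi, and F.~Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420, 2026.
\bibitem[Zou et~al.(2023)]{zou23} D.~Zou, Y.~Cao, Y.~Li, and Q.~Gu. The benefits of Mixup for feature learning. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}
All statements about the dynamics \eqref{eq:gd} are made under Assumption~\ref{ass:main}. We index units by $j=(c,p)$, and we set $M=C^{1/100}$ and $\nu=\tau N$. Thus
\[
C=M^{100},\quad\sigma_0=M^{-31},\quad\lambda=M^{-41},\quad\frac{PdB}{\varepsilon}\le\frac M{c_0},\quad M^{100}\le N\le M^{101},\quad\tau\ge e^{-M},\quad\nu\le N^{-11}.
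\]
Since $M\ge c_0$, we freely use numerical inequalities that hold for all large $M$. We fix $f^*_1,\dots,f^*_P\in\cF_B$, with weight functions $h_1,\dots,h_P$, such that $R(f^*)$ is within $1/M$ of the infimum in Theorem~\ref{thm:with}. As $0\in\cF_B$, we may also assume $R(f^*)\le\log2$.

\section{Useful estimates}

\begin{lem}[Regularity]\label{lem:reg}
The Hessian $\nabla^2L$ is $N^2$-Lipschitz, and at every $\w$,
\[
\|\nabla^2L\|\le N,\qquad\nabla^2L\succeq-\max_j\|\w_j\|\cdot I,\qquad\|\nabla_{\w_j}L-\lambda\w_j\|\le\tfrac12\|\w_j\|^2 .
\]
At any step with $\|\tau\vxi(t)\|\le\nu$,
\begin{align}
L(\w(t+1))&\le L(\w(t))-\tfrac\eta2\|\nabla L(\w(t))\|^2+\tfrac\eta2\nu^2,\label{eq:descent}\\
\|\w_j(t+1)\|&\le(1-\eta\lambda)\|\w_j(t)\|+\tfrac\eta2\|\w_j(t)\|^2+\eta\nu.\label{eq:unit}
\end{align}
\end{lem}
\begin{proof}
The function $\psi''$ is the tent of height one on $[0,2]$. So it is $1$-Lipschitz, $0\le\psi''(a)\le\min(1,|a|)$, and $0\le\psi'(a)\le\min(1,a^2/2)$. Let $F_S=\sum_{p\in S}f^\w_p(\x_p)$. Then $\|\nabla_{\w_j}F_S\|\le\min(1,\|\w_j\|^2/2)$, and in particular $\|\nabla F_S\|^2\le N$. The Hessian of $F_S$ is $1$-Lipschitz and block diagonal, and block $j$ has norm at most $\min(1,\|\w_j\|)$. Moreover
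\[
\nabla^2\,\ell(yF_S)=\ell''\,\nabla F_S\nabla F_S^\top+y\ell'\,\nabla^2F_S,\qquad|\ell'|\le1,\quad0\le\ell''\le\tfrac14,\quad|\ell'''|\le1 .
\]
This gives the three bounds, and the Lipschitz constant $N^{3/2}+\sqrt N+1\le N^2$.

Put $\bv=\nabla L(\w(t))+\tau\vxi(t)$. Since $\eta N=1$, one step changes $L$ by at most
$-\eta\nabla L\cdot\bv+\frac\eta2\|\bv\|^2=-\frac\eta2\|\nabla L\|^2+\frac\eta2\|\tau\vxi(t)\|^2$. This is \eqref{eq:descent}. The bound on $\nabla_{\w_j}L$ gives \eqref{eq:unit}.
\end{proof}

\begin{lem}[Generalization on crops]\label{lem:gen}
With probability at least $1-1/M$, every $\w$ with $\|\w\|^2\le N$ satisfies $R(f^\w)\le\widehat R(f^\w)+1/M$.
\end{lem}
\begin{proof}
Let $Z$ be the supremum of $R(f^\w)-\widehat R(f^\w)$ over this ball. Taking $\w=0$ shows $Z\ge0$. To bound $\E Z$, move the average over $S$ outside the supremum and symmetrize. Remove the $1$-Lipschitz function $\ell$ by Talagrand's contraction lemma, split the supremum over the at most $N$ units, and remove $\psi$ by contraction. Each unit leaves a linear class of Rademacher complexity at most $\sqrt{N/n}$. Hence $\E Z\le2N^{3/2}/\sqrt n\le2/\sqrt N$, and Markov's inequality concludes.
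\end{proof}

\section{Conditions at initialization}

Write $\w_j(0)=\sigma_0\g_j$ and $A=C\sigma_0^3=M^7$. Define a comparator by rescaling each unit:
\[
\w^*_{c,p}=\big(1+6s_c\,h_p(\g_{c,p})/A\big)^{1/3}\,\w_{c,p}(0).
\]

\begin{lem}[$\Ginit$-conditions]\label{lem:init}
With probability at least $1-3/M$ the following event $\Ginit$ holds.
\begin{enumerate}
\item $\|\tau\vxi(t)\|\le\nu$ for all $t\le1/\tau$.
\item $\|\w_j(0)\|$ and $\|\w^*_j\|$ are at most $\frac12M^{-30}$ for all $j$, and $\|\w^*-\w(0)\|^2\le M^{27}$.
\item $L(\w^*)\le R(f^*)+2/M$.
\end{enumerate}
\end{lem}
\begin{proof}
A standard Gaussian vector in $\R^k$ has norm above $\sqrt k+a$ with probability at most $e^{-a^2/2}$. Taking $k=Nd$ and $a=N/2$, condition 1 fails with probability at most $2e^{M}e^{-N^2/8}\le1/M$. Taking $k=d$ and $a=\sqrt M/2$, we have $\max_j\|\g_j\|^2\le M$ except with probability $Ne^{-M/8}\le1/M$.

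On the latter event, use $|(1+a)^{1/3}-1|\le|a|$ for $|a|\le1$. All units of $\w(0)$ and $\w^*$ have norm at most $2\sigma_0\sqrt M\le\frac12M^{-30}$, and
\[
\|\w^*-\w(0)\|^2\le N\Big(\frac{6B}{A}\Big)^2\sigma_0^2M=36PB^2M^{25}\le M^{27},\qquad
\frac\lambda2\|\w^*\|^2\le2\lambda N\sigma_0^2M=\frac{2P}{M^2}\le\frac1M .
\]
On the same event all units of $\w^*$ are in the cubic range of $\psi$. So $f^{\w^*}_p$ equals
\[
\tilde f_p(\bu):=\frac1C\sum_c\Big(\frac{As_c}6+h_p(\g_{c,p})\Big)(\g_{c,p}\cdot\bu)_+^3 .
\]
We bound $\tilde f$ without conditioning. Since $\sum_cs_c=0$, for $\|\bu\|\le1$ the variable $\tilde f_p(\bu)$ has mean $f^*_p(\bu)$. Its variance is at most $\frac{15}2(A/6+B)^2/C\le A^2/C=M^{-86}$. Also, the loss of $f^*$ on any sample lies in $[0,1+PB]$. As $\ell$ is $1$-Lipschitz,
\[
\E\,\big|\widehat R(\tilde f)-R(f^*)\big|\le PM^{-43}+(1+PB)/\sqrt n\le M^{-2}.
\]
So $\widehat R(\tilde f)\le R(f^*)+1/M$ except with probability $1/M$, which gives condition 3.
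\end{proof}

\section{Rotations and linear models}

In this section inner products are in $L^2$ of the input law of $\Dmaj$. This law is invariant under the action of $SO(2Q)$. We view the label as a function $y(\x)$ and put $y_U(\x)=y(U^{-1}\x)$. Expectations over $U$ use the Haar measure.

We need a standard fact \citep[Lectures 19 and 24]{fulton91}. The irreducible complex representations of $SO(2Q)$ are indexed by integer highest weights $a_1\ge\dots\ge a_{Q-1}\ge|a_Q|$. Every weight $(m_1,\dots,m_Q)$ of such a representation has $|m_i|\le a_1$. Its dimension is given by Weyl's formula
\begin{equation}\label{eq:weyl}
\prod_{1\le i<k\le Q}\Big(1+\frac{a_i-a_k}{k-i}\Big)\Big(1+\frac{a_i+a_k}{2Q-i-k}\Big).
\end{equation}

\begin{lem}[Rotated labels are nearly orthogonal to any fixed function]\label{lem:align}
For every $\phi\in L^2$, we have $\E_U\langle y_U,\phi\rangle^2\le P^{-(Q-1)}\|\phi\|^2$.
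\end{lem}
\begin{proof}
The operator $\mathcal K\phi=\E_U\langle y_U,\phi\rangle\,y_U$ is positive semidefinite, has trace one, and commutes with the group. Its top eigenspace $E$ is thus a finite dimensional representation, and $\|\mathcal K\|\le1/\dim E$. It suffices to show $\dim E\ge P^{Q-1}$.

The projection of $y$ on $E$ is nonzero. Otherwise $E$ would be orthogonal to every $y_U$, and $\mathcal K$ would vanish on $E$. Let $U_0$ rotate every $\z_p$ by the angle $\pi/\omega$. It reverses every vote, so $y_{U_0}=-y$ almost everywhere. Hence $U_0$ has eigenvalue $-1$ on $E$, and therefore on some irreducible component of its complexification.

On the weight $(m_i)$, the rotation $U_0$ acts by $\exp(\pm\sqrt{-1}\,\pi\sum_im_i/\omega)$. So that component has a weight with $|\sum_im_i|\ge\omega$, which forces $a_1\ge\omega/Q$. All factors in \eqref{eq:weyl} are at least one. For $i=1$ and each $k\in\{2,\dots,Q\}$, one of the numbers $a_1\pm a_k$ is at least $a_1$. The corresponding factor is at least $a_1/(2Q)\ge P^3/Q^2\ge P$.
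\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take $Q=P$, and let $\Pi_V$ be the orthogonal projection on $V$. By invariance, $\E_V\|\Pi_Vy\|^2=\E_V\E_U\|\Pi_Vy_U\|^2$. Lemma~\ref{lem:align}, applied to an orthonormal basis of $V$, bounds this by $mP^{-(P-1)}$. The minimal squared error is $1-\|\Pi_Vy\|^2$.
\end{proof}

\section{Proof of the Main Results}

\subsection{Dynamics of the units: fitting, dying and separating}\label{app:lemmas}
We state the lemmas here and prove them in Appendix~\ref{app:deferred}.

\begin{lem}[Fitting the crops]\label{lem:fit}
On $\Ginit$, we have $L(\w(t))\le R(f^*)+4/M\le1$ for all $N^2\le t\le1/\tau$.
\end{lem}

Divide time into epochs of $N^2$ steps, starting at the times $t_k=kN^2$ for $1\le k<N^{10}$. Call epoch $k$ \emph{slow} if $\|\w(t)-\w(t_k)\|\le N^{-4}$ for all $t_k\le t\le t_k+N^2$.

\begin{lem}[Escaping saddles]\label{lem:escape}
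With probability at least $1-1/M$ the following event $\Gesc$ holds: every slow epoch $k$ has $\nabla^2L(\w(t_k))\succeq-\frac\lambda4I$.
\end{lem}

\begin{lem}[A gap in the norms]\label{lem:gap}
If $\|\nabla L(\w)\|\le N^{-4}$ and $\nabla^2L(\w)\succeq-\frac\lambda4I$, then no unit has $1/N<\|\w_j\|<\lambda^{1/4}$.
\end{lem}

Call $\w$ \emph{sparse} if $\sum_j\|\w_j\|^2\le2\lambda^{-1}$ and $\sum_j\|\w_j\|\le3\lambda^{-5/4}$.

\begin{lem}[Most units die]\label{lem:sparse}
On $\Ginit\cap\Gesc$, the weights $\w(t)$ are sparse for all $N^{12}\le t\le1/\tau$.
\end{lem}

\begin{lem}[The survivors separate]\label{lem:separate}
Let $J(\w)=\sum_c\sum_{p\ne p'}\|\w_{c,p}\|^2\|\w_{c,p'}\|$. For every fixed $t$,
\[
\Pr\big[\w(t)\text{ is sparse and }J(\w(t))>M^{-6}\big]\le1/M .
\]
\end{lem}

The last lemma is needed only for the corollary. Estimates of this kind are standard \citep{bach17}. We identify a function of $\x_p$ with a function of $\z_p$ through \eqref{eq:lift}.

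\begin{lem}[Approximation]\label{lem:approx}
\begin{enumerate}
\item[(a)] Consider $K$ points of the unit ball at mutual distances at least $\Delta$. Any function on them that is bounded by $V$ extends to an element of $\cF_B$ with $B=O(VK^5/\Delta^4)$.
\item[(b)] Let $f:\R^2\to[-2,2]$ be $L_f$-Lipschitz and let $s\in(0,1)$. Some element of $\cF_B$ with $B=O(s^{-6})$ is within $O((L_f+1)s)$ of $f$ on the unit disc.
\end{enumerate}
\end{lem}

\subsection{Proof of the theorems from the lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:without}]
Let $U$ act on the parameters by $W\mapsto WU^\top$, where $U$ is extended by the identity on the constant coordinates. This action is orthogonal. It preserves the laws of $\vth(0)$ and $\vxi(t)$, and $F(U\vth,U\x)=F(\vth,\x)$. Hence $\mathbf G(U\vth,U\x,y)=U\mathbf G(\vth,\x,y)$. The input law is invariant and $\cA$ commutes with $U$ in law. So the trajectory trained on the labels $y_U$ is, in law, the image under $U$ of the one trained on $y$. Its expected error against $y_U$ therefore does not depend on $U$, and we may average over $U$.

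Let $\mathbb P_U$ be the law of this trajectory up to time $t$. Let $\mathbb P_0$ be its law when the labels are independent fair coins. At a given $\vth$, the two population gradients differ by $\E_\x[y_U(\x)\,\bv_{\vth}(\x)]$, where
\[
\bv_{\vth}(\x)=\tfrac12\,\E_{\cA}\big[\mathbf G(\vth,\cA(\x),1)-\mathbf G(\vth,\cA(\x),-1)\big],\qquad\|\bv_{\vth}(\x)\|\le\Gamma .
\]
Put $\alpha=P^{-(Q-1)}$. Use the chain rule for relative entropy, and apply Lemma~\ref{lem:align} to each coordinate of $\bv_{\vth}$:
\[
\E_U\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_U)=\sum_{t'<t}\E_{\mathbb P_0}\E_U\frac{\|\E_\x[y_U\,\bv_{\vth(t')}]\|^2}{2\tau^2}\le\frac{t\Gamma^2\alpha}{2\tau^2}.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_U$ is at most $\Gamma\sqrt{t\alpha}/(2\tau)$. Under $\mathbb P_0$ the classifier does not depend on $U$. Its error against $y_U$ is $\frac12-\frac12\langle y_U,\sign F\rangle$, whose average is at least $\frac12-\frac12\sqrt\alpha$ by Lemma~\ref{lem:align}. Since the error lies in $[0,1]$, the two bounds give the theorem.
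\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:with}]
We work on $\Ginit\cap\Gesc$, on the event of Lemma~\ref{lem:gen}, and outside the event of Lemma~\ref{lem:separate}. This has probability at least $1-6/M\ge1-\varepsilon$. By Lemma~\ref{lem:sparse} the weights $\w=\w(t)$ are sparse, and so $J(\w)\le M^{-6}$.

For (i), let $p_c$ be the patch that neuron $c$ keeps in $\w^{\mathrm{loc}}$. Before and after pruning, the preactivation of this neuron is at most $P\|\w_{c,p_c}\|$ in absolute value. Pruning changes it by at most $\sum_{p'\ne p_c}\|\w_{c,p'}\|$. Since $0\le\psi'(a)\le a^2/2$,
\[
\big|F(\w,\x)-F(\w^{\mathrm{loc}},\x)\big|\le\frac{P^2}2\sum_c\|\w_{c,p_c}\|^2\sum_{p'\ne p_c}\|\w_{c,p'}\|\le\frac{P^2}2J(\w)\le M^{-4}.
\]
As $\psi(0)=0$, we have exactly $F(\w^{\mathrm{loc}},\x)=\sum_pF(\w^{\mathrm{loc}},\T_p\x)$. Apply the last display to $\x$ and to its $P$ crops. This gives $|F(\w,\x)-\sum_pf^\w_p(\x_p)|\le(P+1)M^{-4}\le\varepsilon$.

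For (ii), note that $\|\w\|^2\le2/\lambda\le N$. Lemmas~\ref{lem:gen} and~\ref{lem:fit} give $R(f^\w)\le L(\w)+1/M\le R(f^*)+5/M$. This is within $6/M\le\varepsilon$ of the infimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (c) follows from Lemma~\ref{lem:approx}(a) and Theorem~\ref{thm:with} with accuracy $\varepsilon/2$, since $\ell$ is $1$-Lipschitz.

For single crops, let $q_p=\Pr[y=1\mid\x_p]$, let $\Lambda_p=\log\frac{q_p}{1-q_p}\in[-\infty,\infty]$, and let $\hat q_p=1/(1+e^{-f^\w_p})$. By Pinsker's inequality for Bernoulli laws,
\[
R(f^\w)-R(\Lambda)=\frac1P\sum_p\E\,\mathrm{KL}(q_p\,\|\,\hat q_p)\ge\frac2P\sum_p\E(q_p-\hat q_p)^2 .
\]
Suppose that $B$ is such that $\inf_{\cF_B}R\le R(\Lambda)+\delta$, where $\delta\le\varepsilon$. Then Theorem~\ref{thm:with} with accuracy $\delta$ gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:post}
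\E|q_p-\hat q_p|\le\sqrt{P\delta}\quad\text{for all }p,\qquad\Big|F-\sum_pf^\w_p\Big|\le\delta .
\end{equation}
In each case we show that a polynomial $B$ suffices, and then choose $\delta$.

(a) The angles $\vartheta_p$ are i.i.d.\ uniform and independent of the radii. So $\E[y\mid\x_p]=\kappa b_p$, where
\[
\kappa=2^{-(P-1)}\binom{P-1}{(P-1)/2}\in\Big[\frac1{2\sqrt P},\frac12\Big]
\]
is the probability that the other votes tie. Hence $q_p\in[\frac14,\frac34]$ and $\Lambda_p=\beta b_p$ with $P^{-1/2}\le\beta\le\log3$. In particular $y\sum_p\Lambda_p\ge P^{-1/2}$.

Let $f(\z)$ be $\beta$ times the truncation to $[-1,1]$ of $\|\z\|\cos(\omega\vartheta)/a$, for a small $a>0$. This function is $(\beta\omega/a)$-Lipschitz. It equals $\Lambda_p$ unless $\|\z_p\|^2<a$ or $|\cos(\omega\vartheta_p)|<\sqrt a$. Since $\|\z_p\|^2\sim\mathrm{Beta}(1,P-1)$, the exception has probability at most $Pa+\sqrt a$. Taking $a$ and then $s$ inverse polynomial in $P$ and $1/\delta$, Lemma~\ref{lem:approx}(b) shows that $B=\poly(P,1/\delta)$ suffices.

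Take $\delta=(\varepsilon/(30P^3))^2$. By \eqref{eq:post} and Markov's inequality, a test input has $|q_p-\hat q_p|\le P^{-3/2}/30$ for all $p$, except with probability $30P^3\sqrt\delta=\varepsilon$. The logit function is $10$-Lipschitz on $[\frac18,\frac78]$. So on these inputs $yF\ge P^{-1/2}-\frac13P^{-1/2}-\delta>0$.

(b) Truncating each $\Lambda_p$ at $\pm\log(1/\delta)$ increases the risk by at most $\delta$. So by Lemma~\ref{lem:approx}(a) a polynomial $B$ suffices. With respect to the product of the marginal laws of the patches, the two classes have densities $\pi_+=\prod_p2q_p$ and $\pi_-=\prod_p2(1-q_p)$. Define
\[
\hat\pi_+=e^{F-\sum_pf^\w_p}\prod_p2\hat q_p,\qquad\hat\pi_-=\prod_p2(1-\hat q_p),
\]
so that $F=\log(\hat\pi_+/\hat\pi_-)$. Each factor of $\pi_\pm$ integrates to one. Expanding the products and using \eqref{eq:post} gives
\[
\|\hat\pi_\pm-\pi_\pm\|_{L^1}\le e^\delta\big(1+2\sqrt{P\delta}\big)^P-1 .
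\]
The excess error of $\sign F$ is the integral of $\frac12|\pi_+-\pi_-|$ over the set where it disagrees with the Bayes rule. On that set $|\pi_+-\pi_-|\le|\hat\pi_+-\pi_+|+|\hat\pi_--\pi_-|$. So the excess error is at most the right side of the last display, which is below $\varepsilon$ for $\delta=\varepsilon^2/(36P^3)$.
\end{proof}

\section{Deferred Proofs of the Lemmas in Appendix~\ref{app:lemmas}}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Put $r=M^{-30}$, $D^2=M^{27}$ and $T_1=\lfloor MD^2/\eta\rfloor+1$. Then $\eta T_1\le2M^{28}$ and $T_1\le N^2$. Let $\mathcal U$ be the convex set where all units have norm at most $r$. It contains $\w^*$.

While $\w(t)\in\mathcal U$, each unit grows by at most $\eta r^2$ per step, by \eqref{eq:unit}. The units start below $r/2$, and $T_1\eta r^2\le2M^{-32}\le r/2$. So $\w(t)\in\mathcal U$ for all $t\le T_1$. At these times each block of $\nabla L+\tau\vxi(t)$ has norm at most $r^2/2+\lambda r+\nu\le r^2$. Hence $\eta\|\nabla L+\tau\vxi(t)\|^2\le r^4$.

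Suppose that $L(\w(t))>L(\w^*)+1/M$ for all $t<T_1$. We show by induction that $\|\w(t)-\w^*\|^2\le D^2-t\eta/M$ for $t\le T_1$. This holds at $t=0$. Since $\nabla^2L\succeq-rI$ on $\mathcal U$, the induction hypothesis gives
\[
\nabla L(\w(t))\cdot(\w(t)-\w^*)\ge L(\w(t))-L(\w^*)-\frac r2\|\w(t)-\w^*\|^2\ge\frac1M-\frac{rD^2}2 .
\]
Therefore
\[
\|\w(t+1)-\w^*\|^2\le\|\w(t)-\w^*\|^2-\eta\Big(\frac2M-rD^2-2\nu D-r^4\Big)\le\|\w(t)-\w^*\|^2-\frac\eta M,
\]
using $rD^2=M^{-3}$. This completes the induction. At $t=T_1$ the bound is negative, a contradiction.

So at some time before $N^2$ we have $L\le L(\w^*)+1/M\le R(f^*)+3/M$. By \eqref{eq:descent}, the total increase of $L$ over at most $1/\tau$ steps is at most $\eta\nu^2/(2\tau)=\tau N/2\le1/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Fix an epoch $k$, and condition on the training set and on the trajectory up to $t_k$. Suppose that $H=\nabla^2L(\w(t_k))$ has smallest eigenvalue $-\gamma<-\lambda/4$, with unit eigenvector $\be$. The eigenvalues of $I-\eta H$ lie in $[0,b]$, where $b=1+\eta\gamma$, and $(I-\eta H)\be=b\be$. Condition also on all the noise of this epoch except the standard Gaussian variable $\zeta=\vxi(t_k)\cdot\be$.

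Suppose that two values $\zeta,\zeta'$ both make the epoch slow. Let $\bv_i$ be the difference of the two trajectories at time $t_k+i$. Then
\[
\bv_1=-\eta\tau(\zeta-\zeta')\be,\qquad\bv_{i+1}=(I-\eta H+E_i)\bv_i .
\]
Here $\|E_i\|\le\eta N^2N^{-4}=N^{-3}$, because the Hessian is $N^2$-Lipschitz and both trajectories stay within $N^{-4}$ of $\w(t_k)$. With $m=N^2-1$, expanding the product gives
\[
\|\bv_{m+1}-b^m\bv_1\|\le\big((b+N^{-3})^m-b^m\big)\|\bv_1\|\le(e^{1/N}-1)\,b^m\|\bv_1\|\le\tfrac12b^m\|\bv_1\| .
\]
Hence $\frac12b^m\eta\tau|\zeta-\zeta'|\le\|\bv_{m+1}\|\le2N^{-4}$. Now $b^m\ge\exp(N\lambda/16)\ge\exp(M^{58})$ and $\tau\ge e^{-M}$, so $|\zeta-\zeta'|\le N^{-11}$.

The values of $\zeta$ that make the epoch slow thus lie in an interval of length $N^{-11}$, which has probability at most $N^{-11}$. A union bound over the fewer than $N^{10}$ epochs concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
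Suppose that unit $j=(c,p)$ is $\w_j=r\be$, with $\|\be\|=1$ and $1/N<r<\lambda^{1/4}$. Let $\varphi(r)$ be the value of $L$ as a function of $r$, with everything else fixed. Since $r<1$, the unit is in the cubic range of $\psi$. It contributes $r^3X$ to the margin $yF_S$, where
\[
X=\mathbf 1_{p\in S}\;y\,s_c\,(\be\cdot\x_p)_+^3/6,\qquad|X|\le1/6 .
\]
Writing $\widehat\E$ for the average over the training set and $S$,
\[
\varphi'(r)=3r^2\,\widehat\E[\ell'X]+\lambda r,\qquad\varphi''(r)=6r\,\widehat\E[\ell'X]+9r^4\,\widehat\E[\ell''X^2]+\lambda .
\]
Eliminate $\widehat\E[\ell'X]$ and use $|\varphi'|\le N^{-4}$ and $\ell''\le1/4$:
\[
\varphi''(r)=\frac{2\varphi'(r)}r-\lambda+9r^4\,\widehat\E[\ell''X^2]\le2N^{-3}-\lambda+\frac\lambda{16}<-\frac\lambda4 .
\]
This contradicts the assumption on the Hessian.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By Lemma~\ref{lem:fit}, $L\le1$ at all times in $[N^2,1/\tau]$, and so $\|\w(t)\|^2\le2/\lambda$ at these times. Summing \eqref{eq:descent} and using $L\ge0$,
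\[
\sum_{N^2\le t<N^{12}}\eta\|\nabla L(\w(t))\|^2\le2+\tau N\le3 .
\]
So in some epoch $k$ this sum is at most $4N^{-10}$. Then $\|\nabla L(\w(t_k))\|\le2N^{-9/2}\le N^{-4}$. By the Cauchy--Schwarz inequality, the distance traveled in this epoch is at most
\[
\sqrt{\eta N^2}\cdot\sqrt{4N^{-10}}+\eta N^2\nu\le2N^{-9/2}+N^{-10}\le N^{-4}.
\]
The epoch is slow, so on $\Gesc$ Lemma~\ref{lem:gap} applies to $\w(t_k)$. At that time at most $(2/\lambda)/\lambda^{1/2}=2\lambda^{-3/2}$ units have norm above $1/N$.

The other units never return. Indeed, if $\|\w_j(t)\|\le1/N\le\lambda$, then \eqref{eq:unit} and $\nu\le\lambda/(2N)$ give
\[
\|\w_j(t+1)\|\le(1-\eta\lambda/2)/N+\eta\nu\le1/N .
\]
So for all $t_k\le t\le1/\tau$, the Cauchy--Schwarz inequality yields
\[
\sum_j\|\w_j(t)\|\le1+\sqrt{2\lambda^{-3/2}\cdot2\lambda^{-1}}\le3\lambda^{-5/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
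Let $\pi_1,\dots,\pi_P$ be permutations of $[C]$ that preserve the signs $s_c$, and put $(\pi\w)_{c,p}=\w_{\pi_p(c),p}$. This map is orthogonal. It leaves every $f^\w_p$ unchanged, so $L(\pi\w)=L(\w)$ and $\nabla L(\pi\w)=\pi\nabla L(\w)$. It also preserves the laws of $\w(0)$ and of the perturbations. Hence $\pi\w(t)$ has the same law as $\w(t)$. Sparsity is invariant under $\pi$ as well.

Now draw the $\pi_p$ uniformly and independently. Two given units of equal sign, in different patches, land in the same neuron with probability $2/C$. So for every sparse $\w$,
\[
\E_\pi J(\pi\w)\le\frac2C\Big(\sum_j\|\w_j\|^2\Big)\Big(\sum_j\|\w_j\|\Big)\le\frac{12\lambda^{-9/4}}C=12M^{-7.75}\le M^{-7}.
\]
It follows that $\E\big[J(\w(t))\,\mathbf 1\{\w(t)\text{ is sparse}\}\big]\le M^{-7}$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $\g=(\bv,b)$, so that $\g\cdot\x_p=(\bv\cdot\z_p+b)/\sqrt2$. Let $\gamma$ denote the standard Gaussian density in any dimension. Suppose that for each $\bv$ we have a smooth function $\phi_\bv$ supported in $[-3,3]$. Taylor's formula gives $\phi_\bv(a)=\frac16\int\phi_\bv^{(4)}(-b)\,(a+b)_+^3\,db$. The weight function $h(\bv,b)=2^{3/2}\phi_\bv^{(4)}(-b)/(6\gamma(b))$ therefore shows that
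\begin{equation}\label{eq:ridge}
\z\mapsto\E_\bv\,\phi_\bv(\bv\cdot\z)\quad\text{belongs to }\cF_B\text{ with }B=O\Big(\sup_\bv\|\phi_\bv^{(4)}\|_\infty\Big).
\end{equation}

(a) Let $f$ be the given function and $s=\Delta/(2K)$. For each of the $K$ points $\z$, let $\mathcal E_\z$ be the event that $|\bv\cdot\z|\le2$ and that $|\bv\cdot(\z'-\z)|\ge s$ for every other point $\z'$. Its complement has probability at most $0.05+2Ks/(\sqrt{2\pi}\Delta)\le1/2$. Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and set
\[
\phi_\bv(a)=\sum_\z f(\z)\,\frac{\mathbf 1_{\mathcal E_\z}(\bv)}{\Pr[\mathcal E_\z]}\,\chi\Big(\frac{a-\bv\cdot\z}s\Big).
\]
Then $\E_\bv\,\phi_\bv(\bv\cdot\z)=f(\z)$ at each of the $K$ points, and $\|\phi^{(4)}_\bv\|_\infty=O(VKs^{-4})$. Apply \eqref{eq:ridge}.

(b) Multiply $f$ by a $1$-Lipschitz cutoff that equals one on the unit disc and vanishes outside the disc of radius two. The result, still denoted $f$, is $(L_f+2)$-Lipschitz, and its Fourier transform satisfies $|\hat f|=O(1)$. Fix a real Schwartz function $\rho$ with $\int\rho=1$ and $\hat\rho$ supported in the unit disc. Put $\rho_s(\z)=s^{-2}\rho(\z/s)$. Then $|f*\rho_s-f|=O((L_f+1)s)$, and
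\[
(f*\rho_s)(\z)=(2\pi s)^{-2}\int_{\|\bv\|\le1}\hat f(\bv/s)\,\hat\rho(\bv)\,e^{\sqrt{-1}\,\bv\cdot\z/s}\,d\bv .
\]
Fix a smooth $\chi_1$ that equals one on $[-1,1]$ and is supported in $[-3,3]$. On the unit disc, $f*\rho_s$ has the form \eqref{eq:ridge} with
\[
\phi_\bv(a)=\frac{\chi_1(a)}{(2\pi s)^2\,\gamma(\bv)}\operatorname{Re}\Big[\hat f(\bv/s)\,\hat\rho(\bv)\,e^{\sqrt{-1}\,a/s}\Big].
\]
This vanishes for $\|\bv\|>1$, and otherwise $\|\phi_\bv^{(4)}\|_\infty=O(s^{-6})$.
\end{proof}

\end{document}
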